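# Sharp bounds for unimodular transformations that give an indefinite quadratic form a positive diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract** The convexification scheme of Newby and Ali for mixed integer quadratic programs needs a unimodular matrix $U$ for which $U^T\Lambda U$ has a positive diagonal, where $\Lambda$ is the reduced Hessian of the integer variables. The matrix $U$ multiplies the constraint coefficients, and $U^{-1}$ determines the ranges of the new variables. For integral indefinite $\Lambda$ of order $n$ and spectral norm at most $h$, the worst cases of the smallest $\|U\|$ and the smallest $\|U^{-1}\|$ are determined for every inertia, up to factors depending only on $n$. For example, if $\Lambda$ is nonsingular with $p\le n/2$ positive eigenvalues, they are $h^{n/(2p)}$ and $h^{1/p}$, and one matrix meets both bounds. For $2\le p<n/2$, the published algorithm can be forced to make $\|U^{-1}\|$ of order at least $h^{n/(2p)}$.

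**Keywords** Mixed integer programming · Quadratic programming · Unimodular transformation · Geometry of numbers

## 1 Introduction

This paper determines how large the change of variables has to be in a convexification scheme for non-convex mixed integer quadratic programs (MIQPs). The scheme is due to Newby and Ali [1]. It applies a unimodular transformation that makes every square coefficient of the integer variables positive, and then treats the bilinear terms by the method of Pörn et al. [2]. The size of such reformulations, like that of Billionnet et al. [3], grows with the ranges of the integer variables. In [1] a transformation is shown to exist under a condition on principal submatrices and an algorithm is given, but the size of the transformation is not bounded.

Changes of basis also underlie the approximation algorithms of Del Pia [4,5], where they serve to make the objective separable. The closest quantitative results that we know concern zeros of quadratic forms. Cassels [6] showed that an isotropic integral form of height $h$ in $n$ variables has a non-trivial integer zero of size $O_n(h^{(n-1)/2})$, and an example of Kneser shows that this is sharp. Schlickewei and Schmidt [7] obtained exponents depending on the signature, and Schulze-Pillot [8] considered linearly independent zeros. These results do not provide a lattice basis on which the form is strictly positive, and they do not bound the inverse of such a basis.

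We find the exact worst-case exponents of the transformation and of its inverse, for integral indefinite forms of every inertia. The two behave very differently. The exponent of the transformation can be as large as $n/2$. The exponent of the inverse, which governs the ranges, never exceeds $1/p$, where $p$ is the number of positive eigenvalues. The upper bounds come from placing the whole basis in a thin cone with a randomly chosen axis. The lower bounds come from explicit forms.

Section 2 describes the transformation and defines the exponents. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 compares them with the algorithm of [1], and Sect. 6 concludes.

## 2 The linear transformation

Consider the minimisation of $\frac12x^THx+g^Tx$ over $x=(x_c,x_d)\in\mathbb R^{n_c}\times\mathbb Z^n$, subject to linear constraints and bounds. Suppose that the continuous block $H_{cc}$ is positive definite. Completing the square in $x_c$ leaves the term $\frac12Q(x_d)$, where
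$$Q(x)=x^T\Lambda x,\qquad \Lambda=H_{dd}-H_{cd}^TH_{cc}^{-1}H_{cd}.$$
Every symmetric $\Lambda$ arises in this way. If the data are rational, scaling the objective makes $\Lambda$ integral.

Call a unimodular matrix $U$ *admissible* if $Q(u)>0$ for each of its columns $u$. The scheme substitutes $x_d=Uy_d$ with $U$ admissible. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

The entries of $U$ become coefficients of the transformed bound constraints. If $x_d$ ranges over an integral box with all sides $\ell$, then the range of the $i$th new variable is $\ell$ times the 1-norm of the $i$th row of $U^{-1}$. The largest range is therefore within a factor $\sqrt n$ of $\ell\|U^{-1}\|$. Further constraints can only reduce it.

Throughout, $\Lambda$ has $p\ge1$ positive and $q\ge1$ negative eigenvalues, and $\|\Lambda\|\le h$. We put
$$r=p+q,\qquad n_0=n-r,\qquad m=n-q=p+n_0.$$
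For $0\le j\le q$ define
$$\gamma_j=\begin{cases}\dfrac{r-2j}{2(p-j)}&\text{if }q<p,\\[2ex] \dfrac{r-(j-p)_+}{2p}&\text{if }q\ge p,\end{cases}\qquad \tau_j=h^{\gamma_j},$$
where $t_+=\max\{t,0\}$. Then $r/(2p)=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_q\ge1/2$. The exponents of $U$ and $U^{-1}$ will be
$$\alpha=\gamma_1,\qquad \beta=\max_{0\le j\le q}\frac{\gamma_j}{n-j}.$$
When $q\ge p$, the quotient $\gamma_j/(n-j)$ increases for $j\le p$ and is monotone for $j\ge p$. Its maximum is therefore at $j=p$ or $j=q$. For nonsingular $\Lambda$ the exponents are as follows.

| Inertia | $\alpha$ | $\beta$ |
|---|---|---|
| $q\ge p$ | $\dfrac n{2p}$ | $\dfrac1p$ |
| $q<p$ | $\dfrac{n-2}{2(p-1)}$ | $\displaystyle\max_{0\le j\le q}\frac{n-2j}{2(p-j)(n-j)}$ |

The last maximum can occur at an interior index. For $(p,q)=(3,2)$ it is $3/16$, attained at $j=1$.

## 3 Approach used for the upper bounds

In this section $A\lesssim B$ means $A\le n^{C\log n}B$ for an absolute constant $C$. Let $\lambda>0$ be the largest eigenvalue of $\Lambda$, and put $s=\sqrt{h/\lambda}\ge1$.

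**Theorem 3.1**

*(i) For real $\Lambda$, some admissible $U$ satisfies $\|U\|\lesssim s$ and $\|U^{-1}\|\lesssim s^{1/(n-q)}$.*

*(ii) For integral $\Lambda$, some admissible $U$ satisfies $\|U\|\lesssim h^\alpha$, and some admissible $U$ satisfies $\|U^{-1}\|\lesssim h^\beta$. If in addition $\Lambda$ is nonsingular or $q\ge p$, one matrix satisfies both bounds.*

*Each of these matrices can be chosen so that also $\|U^T\Lambda U\|\lesssim h$.*

The proof follows four lemmas.

### 3.1 Bases in a cone and lattice points in a ball

We use Seysen's theorem [9]: every Euclidean lattice of rank at most $n$ has a basis $(b_i)$ whose dual basis $(b_i^*)$ satisfies $|b_i||b_i^*|\le\kappa$ for all $i$, where $\kappa=n^{O(\log n)}$. We call such a basis a Seysen basis.

**Lemma 3.2** *Let $\Gamma$ be a full-rank lattice in an $n$-dimensional Euclidean space, $n\ge2$, and let $e$ be a unit vector. Let $\mu$ and $\mu^*$ be the shortest nonzero lengths in $\Gamma$ and its dual $\Gamma^*$. Then $\Gamma$ has a basis $(u_i)$ in which each $u_i$ makes an angle less than $\pi/4$ with $e$, and*
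$$|u_i|\lesssim1/\mu^*,\qquad |u_i^*|\lesssim1/\mu.$$

*Proof* Take a Seysen basis with $b_n$ longest, and put $\ell=|b_n|$. Then $\ell\le\kappa/\mu^*$, $|b_n^*|\le\kappa/\ell$ and $|b_i^*|\le\kappa/\mu$. Also $\mu^*\ge1/\ell$, since a nonzero dual vector has a nonzero integer product with some $b_i$.

Change each coordinate of $4n\ell e$ in this basis by at most one, so that all become integers and the last is nonzero. Let $u$ be the primitive lattice vector on the resulting ray. Its angle with $e$ is at most $\arcsin(1/4)$. Since $\langle u,b_n^*\rangle\ne0$, we have $\ell/\kappa\le|u|\le5n\ell$.

Let $\Gamma'$ be the orthogonal projection of $\Gamma$ onto $u^\perp$. Its dual $\Gamma^*\cap u^\perp$ contains the $n-1$ independent vectors
$$\langle u,b_n^*\rangle b_i^*-\langle u,b_i^*\rangle b_n^*\qquad(i<n),$$
each of length at most $10n\kappa^2/\mu$. Hence nonzero vectors of $\Gamma'$ have length at least $\mu/(10n\kappa^2)$. A Seysen basis $c_2,\dots,c_n$ of $\Gamma'$ therefore satisfies
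$$|c_i^*|\le10n\kappa^3/\mu,\qquad |c_i|\le\kappa/\mu^*\le\kappa\ell\le\kappa^2|u|.$$

Put $u_1=u$. For $i\ge2$ choose $t_i\in[4\kappa^2,4\kappa^2+1)$ with $u_i=c_i+t_iu\in\Gamma$. These vectors form a basis of $\Gamma$. Their angles with $e$ are at most $\arcsin(1/4)+\arctan(1/4)<\pi/4$, and their lengths are at most $30n\kappa^3/\mu^*$. The dual basis is
$$u_1^*=u/|u|^2-\sum_{i\ge2}t_ic_i^*,\qquad u_i^*=c_i^*\quad(i\ge2),$$
and its lengths are at most $51n^2\kappa^5/\mu$. □

**Lemma 3.3** *Suppose that the points of a Euclidean lattice of length at most $R$ generate a lattice $L$ of rank $i\ge1$. Then there are at most $(7R)^i/\det L$ such points.*

*Proof* Nearest-plane rounding with $i$ independent such points shows that $L$ has covering radius at most $\sqrt iR/2$. The Voronoi cells of the points thus lie in an $i$-dimensional ball of radius $3\sqrt iR/2$. Its volume is at most $(2\pi e/i)^{i/2}(3\sqrt iR/2)^i\le(7R)^i$. □

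### 3.2 Determinants of sublattices

Let $v_1,\dots,v_m$ be orthonormal eigenvectors for the nonnegative eigenvalues of $\Lambda$, with $v_1$ belonging to $\lambda$. Write $x=x_++x_-$, where $x_+$ is the orthogonal projection of $x$ onto their span. For the rest of this section, $x_l$ means $v_l^Tx$.

For $1\le\sigma\le s$ define a Euclidean norm and its dual by
$$|x|_\sigma^2=\sigma^{-2}|x_+|^2+|x_-|^2,\qquad (|w|_\sigma^*)^2=\sigma^2|w_+|^2+|w_-|^2.$$
The spectral decomposition of $\Lambda$ gives
$$Q(x)\ge h\,(x_1^2/s^2-|x_-|^2),\qquad |x^T\Lambda y|\le h|x|_s|y|_s, \tag{1}$$
$$-h|x|_\sigma^2\le Q(x)\le Q(x_+)\le h(\sigma/s)^2|x|_\sigma^2,\qquad |\Lambda x|\le h|x|_\sigma. \tag{2}$$
If $\Lambda$ is integral, the product of its nonzero eigenvalues is a nonzero integer. Then $h\ge1$ and $\lambda^ph^q\ge1$, so
$$s\le\tau_0. \tag{3}$$

For a sublattice $L\subseteq\mathbb Z^n$, let $\det_\sigma L$ be its determinant in the norm $|\cdot|_\sigma$, with the value one in rank zero. Put
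$$D_\sigma(L)=\sigma^m\det\nolimits_\sigma L.$$
Since $\det_\sigma\mathbb Z^n=\sigma^{-m}$, lattice duality gives, for every sublattice $M\subseteq\mathbb Z^n$,
$$\det\nolimits_\sigma^*M\ge D_\sigma(M^\perp\cap\mathbb Z^n). \tag{4}$$
Here the left side is computed in the dual norm, and equality holds when $M$ is primitive.

The next lemma compares the integral form with a positive definite form that dominates it. This is a classical device in reduction theory.

**Lemma 3.4** *Let $1\le\sigma\le s$ and let $L\subseteq\mathbb Z^n$ have rank $i=n-j$.*

*(a) We have $\det_\sigma L\ge\sigma^{-\min\{i,m\}}$, that is, $D_\sigma(L)\ge\sigma^{(j-q)_+}$.*

*(b) If $\Lambda$ is integral, $\sigma\ge\sqrt h$ and $j\le q<p$, then $D_\sigma(L)\ge(s/\tau_j)^{p-j}$.*

*(c) If $\Lambda$ is integral, $\sigma\ge\sqrt h$ and $p\le j\le q$, then $D_\sigma(L)\ge(\sigma/\tau_j)^p\min\{\sqrt h,\ s/(2\sigma)\}$.*

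*Proof* The ordinary determinant of $L$ is at least one, and the new norm shrinks only $m$ orthogonal directions, each by the factor $\sigma$. This proves (a).

For (b) and (c), put
$$L_0=L\cap\ker\Lambda,\qquad L_1=\{x\in L:x^T\Lambda y=0\text{ for all }y\in L\}.$$
Let their ranks be $k_0$ and $k_0+k$. Clearly $k_0\le n_0$. We have $k\le j$ because $\Lambda L_1$ is orthogonal to $L$. We have $k\le p$ because $L_1/L_0$ spans a totally isotropic subspace of $\mathbb R^n/\ker\Lambda$.

The form $Q$ induces a nondegenerate integral form on $L/L_1$, so its Gram determinant has absolute value at least one. By (2), its eigenvalues relative to the quotient norm lie in $[-h,h(\sigma/s)^2]$. At least $(p-j)_+$ of them are positive, since the span of $L$ has codimension $j$. Hence
$$\det\nolimits_\sigma L=\det\nolimits_\sigma(L/L_1)\det\nolimits_\sigma L_1\ge h^{-(i-k_0-k)/2}(s/\sigma)^{(p-j)_+}\det\nolimits_\sigma L_1. \tag{5}$$

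For (b), use $\det_\sigma L_1\ge\sigma^{-k_0-k}$ and $(\sqrt h/\sigma)^{k_0+k}\ge(\sqrt h/\sigma)^{n_0+j}$. Then (5) gives
$$D_\sigma(L)\ge s^{p-j}h^{-(r-2j)/2}=(s/\tau_j)^{p-j}.$$

For (c), note that $Q$ vanishes on the span of $L_1$. For $x$ in this span,
$$|\Lambda x|^2\le h\,(Q(x_+)-Q(x_-))=2hQ(x_+)\le2h^2(\sigma/s)^2|x|_\sigma^2.$$
Together with (2), this gives $|\Lambda x|\le(h/\theta)|x|_\sigma$, where $\theta=\max\{1,s/(2\sigma)\}$. Since $\Lambda$ embeds $L_1/L_0$ in $\mathbb Z^n$, we get $\det_\sigma(L_1/L_0)\ge(\theta/h)^k$. Also $\det_\sigma L_0\ge\sigma^{-k_0}$. Substituting in (5), and using $k_0\le n_0$ and $\sigma\ge\sqrt h$, we obtain
$$D_\sigma(L)\ge\sigma^ph^{-(r-j)/2}(\theta/\sqrt h)^k=(\sigma/\tau_j)^p\,\theta^k(\sqrt h)^{p-k}.$$
As $\theta,h\ge1$ and $0\le k\le p$, this proves (c). □

### 3.3 Choosing the axis of the cone

Let $\xi=v_1+\sum_{l=2}^m\xi_lv_l$, where the $\xi_l$ are independent and uniform on $[-1,1]$. Define a Euclidean norm by
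$$F(x)^2=x_1^2/s^2+|x-x_1\xi|^2,$$
and let $F^*$ be its dual. We have $|\xi|\le\sqrt n$, $F(x)\le3\sqrt n|x|$ and $F(\xi)=1/s$. Consequently
$$|x|_s\le2\sqrt nF(x),\qquad |w|\le3\sqrt nF^*(w),\qquad s|w^T\xi|\le F^*(w). \tag{6}$$

The following is a non-divergence statement in the spirit of Kleinbock and Margulis [10]. We prove it by direct counting, which keeps the constant polynomial in $n$.

**Lemma 3.5** *Put $K=1000n^3$.*

*(a) Let $T=s^{1/m}$ or, if $\Lambda$ is integral, let $T$ be either this number or $h^\beta$. With probability greater than $1/2$, every nonzero $x\in\mathbb Z^n$ has $F(x)>1/(KT)$.*

*(b) Suppose that $\Lambda$ is integral and nonsingular, $q<p$ and $s>\tau_1$. With probability greater than $1/2$, every nonzero $w\in\mathbb Z^n$ has $F^*(w)>s/(K\tau_1)$.*

*Proof* Let $\Sigma=\{s,s/2,s/4,\dots\}\cap[1,s]$. Then $\#\Sigma\le1+\log_2s\le2ns^{1/n}$.

(a) Put $\rho=1/(KT)$. Call a nonzero $x\in\mathbb Z^n$ a candidate if $F(x)\le\rho$ for some value of $\xi$. Assign to it the least $\sigma\in\Sigma$ with $|x_1|\le\sigma\rho$. Then $|x|_\sigma\le2\sqrt n\rho$, and
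$$\Pr[F(x)\le\rho]\le(2/\sigma)^{m-1}.$$
This is trivial if $\sigma<2$. Otherwise $|x_1|>\sigma\rho/2$, and the event confines each $\xi_l$ to an interval of length at most $4/\sigma$.

For each $\sigma$ that has a candidate, let $L$ be generated by the integer points with $|x|_\sigma\le2\sqrt n\rho$, and let $i=n-j$ be its rank. By Lemma 3.3, this $\sigma$ contributes at most
$$P_\sigma=(2/\sigma)^{m-1}(14\sqrt n\rho)^i/\det\nolimits_\sigma L$$
to the probability of failure.

Suppose that $i<m$. A candidate satisfies $1\le|x|\le2\sqrt n\rho\sigma$, so Lemma 3.4(a) gives
$$P_\sigma\le(2/\sigma)^{m-1}(14\sqrt n\rho\sigma)^{m-1}\le28\sqrt n\rho.$$
Both choices of $T$ satisfy $s^{1/n}\le T$, the second by (3). These values of $\sigma$ thus contribute at most $56n^{3/2}/K$ in total.

Suppose that $i\ge m$, so that $j\le q$. Then
$$P_\sigma\le(28\sqrt n/K)^i\phi_\sigma,\qquad \phi_\sigma=\frac{\sigma}{T^iD_\sigma(L)}.$$
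We claim that the $\phi_\sigma$ belonging to any one rank $i$ sum to at most $5n$. If $T=s^{1/m}$, then $\phi_\sigma\le\sigma/s$ by Lemma 3.4(a), and the claim follows. If $T=h^\beta$, then $T^i\ge\tau_j\ge\sqrt h$, and there are three cases.

- If $\sigma\le\tau_j$, Lemma 3.4(a) gives $\phi_\sigma\le\sigma/\tau_j$.
- If $\sigma>\tau_j$ and $q<p$, Lemma 3.4(b) gives $D_\sigma(L)\ge s/\tau_j$, so $\phi_\sigma\le\sigma/s$.
- If $\sigma>\tau_j$ and $q\ge p$, then $j>p$, because $\sigma\le s\le\tau_0=\tau_p$. Lemma 3.4(c) gives $\phi_\sigma\le2\sigma/s+h^{-1/2}$.

Since $s^{1/n}\le\sqrt h$ by (3), the sum is at most $2+4+2n\le5n$. Summing over $i$, the probability of failure is at most $(56+280)n^{3/2}/K<1/2$.

(b) Here $m=p\ge2$ and $r=n$. Put $Y=s/\tau_1>1$. We first check that
$$Y^n\le s,\qquad Y^q\le s/\sqrt h,\qquad Y^j\le(s/\tau_j)^{p-j}\quad(1\le j\le q). \tag{7}$$
After taking logarithms, these inequalities are affine in $\log s$. By (3) it suffices to test $s=\tau_1$ and $s=\tau_0$. At $s=\tau_1$ the left sides equal one and the right sides are at least one. At $s=\tau_0$,
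$$Y=h^{(p-q)/(2p(p-1))}\le h^{1/(2p)},$$
and the right sides are $h^{n/(2p)}$, $h^{q/(2p)}$ and $h^{j(p-q)/(2p)}$. This proves (7).

Now put $\rho=Y/K$. Call a nonzero $w\in\mathbb Z^n$ a candidate if $F^*(w)\le\rho$ for some value of $\xi$. By (6), $|w|\le3\sqrt n\rho$. Assign to $w$ the largest $\sigma\in\Sigma$ with $|w_+|\le6\sqrt n\rho/\sigma$. Then $|w|_\sigma^*\le7\sqrt n\rho$, and
$$\Pr[F^*(w)\le\rho]\le p\sigma/s.$$
This is trivial if $\sigma=s$. Otherwise $|w_+|>3\rho/\sigma$. Put $\omega=\max_{2\le l\le p}|w_l|$. Since $|w^T\xi|\le\rho/s$ for some $\xi$, we have $|w_+|\le\rho/s+2p\omega$, and hence $\omega\ge\rho/(p\sigma)$. Conditioning on all the $\xi_l$ except one whose index attains $\omega$ bounds the probability by $\rho/(s\omega)\le p\sigma/s$.

For each $\sigma$ that has a candidate, let the integer points with $|w|_\sigma^*\le7\sqrt n\rho$ generate $M$, of rank $j\ge1$. Put $L=M^\perp\cap\mathbb Z^n$. By Lemma 3.3 and (4), this $\sigma$ contributes at most
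$$p\,(49\sqrt n/K)^j\psi_\sigma,\qquad \psi_\sigma=\frac{\sigma Y^j}{sD_\sigma(L)}.$$
Lemma 3.4 and (7) give
$$\psi_\sigma\le\begin{cases}\sigma/\sqrt h&\text{if }j\le q,\ \sigma\le\sqrt h,\\ \sigma/s&\text{if }j\le q,\ \sigma>\sqrt h,\\ s^{-1/n}&\text{if }q<j<n,\\ 1/\sigma&\text{if }j=n.\end{cases}$$
The second line uses part (b) of that lemma, and the others use part (a). For each $j$ these terms sum to at most $2n$. The probability of failure is thus at most $196n^{5/2}/K<1/2$. □

### 3.4 Proof of Theorem 3.1

Fix $T$, and choose $\xi$ so that the conclusion of Lemma 3.5(a) holds, together with that of Lemma 3.5(b) when it applies. Apply Lemma 3.2 to $\mathbb Z^n$ with the norm $F$ and the direction $\xi$. Let $U$ have the resulting basis as its columns, so that the rows of $U^{-1}$ are the dual basis.

For a column $x$, the angle condition says that $|x-x_1\xi|<x_1/s$. Hence $|x_-|<x_1/s$, and $U$ is admissible by (1). We have $\mu\ge1/(KT)$, and $\mu^*\ge1/(3\sqrt n)$ by (6). Using (1), (6) and $|x|\le s|x|_s$, we obtain
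$$\|U^{-1}\|\lesssim T,\qquad \|U\|\lesssim s/\mu^*\lesssim s,\qquad \|U^T\Lambda U\|\lesssim h.$$
Taking $T=s^{1/m}$ proves (i).

For (ii) take $T=h^\beta$, and recall that $\tau_1=h^\alpha$. If $s\le\tau_1$, the same $U$ satisfies both bounds. By (3), this is always the case when $q\ge p$. If $s>\tau_1$ and $\Lambda$ is nonsingular, Lemma 3.5(b) gives $\mu^*\ge s/(K\tau_1)$, and again $U$ satisfies both bounds.

In the remaining case $s>\tau_1$ and $q<p$, and we need only a second admissible matrix with $\|U\|\lesssim\tau_1$. By (4) and Lemma 3.4(b), with $j=1$ and $\sigma=s$, every nonzero $w\in\mathbb Z^n$ has $|w|_s^*\ge s/\tau_1$. Apply Lemma 3.2 with the norm $|\cdot|_s$ and the direction $v_1$. Each column $x$ then satisfies $|x_-|<x_1/s$ and $|x|_s\lesssim\tau_1/s<1$. By (1), this matrix is admissible, with $\|U\|\lesssim\tau_1$ and $\|U^T\Lambda U\|\lesssim h$. □

## 4 Approach used for the lower bounds

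In this section and the next, $c$, $C$ and $C_0$ are positive constants depending only on $n$. The values of $c$ and $C$ may change from line to line.

**Theorem 4.1** *Let $p,q\ge1$ and $n\ge p+q$, and let $h$ be sufficiently large in terms of $n$. Among the integral symmetric matrices of order $n$ with this inertia and $\|\Lambda\|\le h$, there is one for which every admissible $U$ has $\|U\|\ge ch^\alpha$. There is also one for which every admissible $U$ has $\|U^{-1}\|\ge ch^\beta$.*

The examples force all vectors with $Q(u)>0$ to lie close to a subspace. The first lemma converts this into bounds on $U$ and $U^{-1}$.

**Lemma 4.2** *Let $U$ be unimodular and let $J$ be a set of $j$ coordinates, $1\le j<n$. If each column $u$ satisfies $|u_J|\le\varepsilon|u|$, then*
$$\|U\|\ge1/\varepsilon,\qquad \|U^{-1}\|^{n-j}\ge1/(\varepsilon\sqrt n).$$

*Proof* Some column has $u_J\ne0$, which gives the first bound.

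Let $s_1\ge\dots\ge s_n$ be the singular values of $U$. Their product is one. The rows in $J$ form an integral matrix of rank $j$, so the product of its singular values is at least one. The largest of these is at most $\varepsilon\sqrt n\,s_1$, by comparison of Frobenius norms. The others are at most $s_2,\dots,s_j$, by interlacing. Thus
$$1\le\varepsilon\sqrt n\,s_1\cdots s_j=\frac{\varepsilon\sqrt n}{s_{j+1}\cdots s_n}\le\varepsilon\sqrt n\,\|U^{-1}\|^{n-j}.\qquad\square$$

The matrix $S$ in the next lemma is the standard example showing that the exponent in Siegel's lemma is sharp; see Schmidt [11, Chap. I].

**Lemma 4.3** *Let $a\ge1$, $b\ge0$ and $t\ge1$ be integers with $a+b\le n$, and put $\delta=t^{-b/a}$. There are integral matrices $R$ and $S$, with $a$ and $b$ rows respectively and entries at most $Ct$ in absolute value, whose rows together form a basis of $\mathbb R^{a+b}$, such that*
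$$|Rz|\le C_0(\delta|z|+|Sz|)\qquad(z\in\mathbb R^{a+b}). \tag{8}$$
*Each row of $S$ has length at least $t$.*

*Proof* If $b=0$, take $R=I$. Otherwise, Bertrand's postulate provides distinct primes $\pi_{ik}\in[t^{1/a},Ct^{1/a}]$ for $i\le a$ and $k\le b$. Define the integral linear forms
$$S_k(z)=\Big(\prod_{i=1}^a\pi_{ik}\Big)\Big(\sum_{i=1}^a\frac{z_i}{\pi_{ik}}-z_{a+k}\Big).$$
If $z$ is integral and $Sz=0$, then $d_i=\prod_k\pi_{ik}\ge1/\delta$ divides $z_i$. So $z_i/d_i$ is integer-valued on the primitive lattice $\ker S\cap\mathbb Z^{a+b}$, and it extends from that lattice to an integral linear form $R_i$.

The difference $R_i(z)-z_i/d_i$ vanishes on $\ker S$ and is therefore a real combination of the $S_k$. After subtracting integer multiples of the $S_k$ from $R_i$, its coefficients lie in $[0,1)$. This gives (8) and the bound on the entries. Finally, $Rz=0$ and $Sz=0$ force $z_1=\dots=z_a=0$, and then $z=0$. □

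*Proof of Theorem 4.1* Each form below has an integral matrix of norm at most $Ct^2$, and we take $t$ to be the largest integer with $Ct^2\le h$. Each has $r$ variables, and we append $n_0$ variables that do not occur in it. The inertia can be read off by using $Rz$ and $Sz$ as coordinates where they appear. We write $u$ for the vector of all $n$ variables.

**The case $q\ge p$.** Apply Lemma 4.3 with $(a,b)=(p,q-p)$, and put
$$Q=2x^TRz-t^2|x|^2-|Sz|^2,\qquad x\in\mathbb R^p,\ z\in\mathbb R^q. \tag{9}$$
By (8),
$$Q\le2C_0\delta|x||z|-(t^2-C_0^2)|x|^2.$$
For large $t$, the inequality $Q(u)>0$ therefore implies
$$0<|x|\le Ct^{-r/p}|u|. \tag{10}$$
Since $r/p=2\gamma_p=2\alpha$, Lemma 4.2 with $j=p$ gives $\|U\|\ge ch^\alpha$ and $\|U^{-1}\|\ge ch^{\gamma_p/(n-p)}$.

Next put
$$Q=2x^Ty-t^2(|x|^2+|z|^2),\qquad x,y\in\mathbb R^p,\ z\in\mathbb R^{q-p}.$$
Here $Q(u)>0$ implies $|(x,z)|\le2t^{-2}|u|$. Since $\gamma_q=1$, Lemma 4.2 with $j=q$ gives $\|U^{-1}\|\ge ch^{\gamma_q/(n-q)}$. One of the two exponents obtained for $U^{-1}$ is $\beta$.

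**The case $q<p$.** Fix $0\le j\le q$ and apply Lemma 4.3 with $(a,b)=(p-j,q-j)$. Then $1\le t\delta\le t$ and $t/\delta=t^{2\gamma_j}$. Put
$$Q=2\lceil t\delta\rceil x^Ty-t^2|x|^2+|Rz|^2-\lceil2C_0^2+1\rceil\,|Sz|^2,$$
where $x,y\in\mathbb R^j$ and $z\in\mathbb R^{r-2j}$. By (8), the inequality $Q(u)>0$ implies
$$t^2|x|^2+|Sz|^2<4t\delta|x||y|+2C_0^2\delta^2|z|^2. \tag{11}$$

If $j\ge1$, then (11) gives $|x|\le C(\delta/t)|u|$. Lemma 4.2 yields $\|U\|\ge ch^{\gamma_j}$ and $\|U^{-1}\|\ge ch^{\gamma_j/(n-j)}$.

If $j=0$, let $\nu$ be the first row of $S$, padded with zeros and normalised to length one. Then (11) gives $|\nu^Tu|\le C(\delta/t)|u|$ for every column $u$ of an admissible $U$. Hence $1/\|U^{-1}\|\le|U^T\nu|\le C(\delta/t)\|U\|$. Since $|\det U|=1$, it follows that
$$\|U^{-1}\|^n\ge\|U\|\,\|U^{-1}\|\ge ch^{\gamma_0}. \tag{12}$$

Taking $j=1$ gives the exponent $\alpha$, and taking a maximising $j$ gives $\beta$. □

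The other parts of Theorem 3.1 are sharp as well. For part (i), apply Lemma 4.2 to $\Lambda=\operatorname{diag}(I_p,0,-s^2I_q)$ with $j=q$. For the bound on $U^T\Lambda U$, take $\Lambda=\lfloor h\rfloor\operatorname{diag}(I_p,0,-I_q)$.

Some restriction is also needed for one matrix to meet both bounds in part (ii). If $q<p$ are fixed and $n$ is large, then $\alpha+\beta<\gamma_0$, and (12) excludes such a matrix for large $h$.

## 5 Comparison with the existing algorithm

Up to reordering of the variables, Algorithm 1 of [1] returns a matrix of the form
$$U=\begin{bmatrix}1&0\\ \tilde\mu&I\end{bmatrix}\begin{bmatrix}\pm1&\mu^T\\0&\Delta\end{bmatrix}, \tag{13}$$
where $\tilde\mu,\mu\in\mathbb Z^{n-1}$ and $\Delta$ is diagonal with entries $\pm1$. This shape already forces large ranges, whatever values are chosen.

**Theorem 5.1** *Let $2\le p<q$ and $n=p+q$, and let $h$ be sufficiently large in terms of $n$. The matrix of the form (9) satisfies the hypothesis of [1, Theorem 3.1]. Every admissible matrix of shape (13) for it has $\|U^{-1}\|\ge ch^{n/(2p)}$, whereas some admissible matrix has $\|U^{-1}\|\le Ch^{1/p}$.*

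*Proof* The hypothesis asks for two leading principal submatrices that are not negative semidefinite. Since $p\ge2$, interlacing shows that those of orders $n-1$ and $n$ qualify.

The first column of (13) is $\pm(1,\tilde\mu)$. It is integral and $Q$ is positive on it, so (10) gives $|\tilde\mu|\ge ch^{n/(2p)}$. The last $n-1$ rows of $U^{-1}$ are $\Delta[-\tilde\mu\ \ I]$, and hence $\|U^{-1}\|\ge|\tilde\mu|$. The final assertion follows from Theorem 3.1(ii) above. □

A loss is also visible on diagonal forms. Let $\Lambda=\operatorname{diag}(I_p,-h)$, let $t$ be an integer with $t^{2p}>h$, and substitute
$$y_i=x_i-tx_{i+1}\quad(i\le p),\qquad y_{p+1}=x_{p+1}.$$
The $k$th column of $U$ is $(t^{k-1},\dots,t,1,0,\dots,0)$, so $U$ is admissible. With $p=10$, $h=10^6$ and binary $x$, we may take $t=2$, and every new range is at most 3. Algorithm 1 instead produces $y_1=x_1+1001x_{11}$, whose range is 1002.

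## 6 Conclusions

For integral indefinite reduced Hessians of fixed order and inertia and norm at most $h$, the smallest transformation giving a positive diagonal has worst-case norm of order $h^\alpha$. On a box with equal sides, the smallest possible growth of the largest variable range has worst-case order $h^\beta$. When the reduced Hessian is nonsingular, or has at least as many negative as positive eigenvalues, one transformation meets both bounds. In the nonsingular case with $2\le p<q$, the existing algorithm can miss the optimal range exponent by a factor of $n/2$.

The upper bounds are existence results, and no claim is made about running times. Their factor $n^{O(\log n)}$ comes only from Seysen's theorem, and would become polynomial if Seysen's constant were shown to be polynomial.
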